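# SC¹ AND LOCALLY STRONGLY CONVEX REFORMULATIONS OF DEGENERATE GENERALIZED NASH EQUILIBRIUM PROBLEMS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized equilibria of a Nash game with shared convex constraints are the zeros of a difference of two regularized Nikaido-Isoda functions. For C² data, von Heusinger and Kanzow proved that this function is SC¹ under the linear independence constraint qualification, and that Newton's method converges superlinearly if the generalized Hessian is also nonsingular. We modify the function by a barrier term whose weight is a fixed multiple of the function value itself. The new function is SC¹ near every isolated normalized equilibrium that satisfies a local error bound and has a Lagrange multiplier below a chosen penalty parameter. Neither a constraint qualification nor strict complementarity is needed. If, in addition, the Jacobian of the game is positive semidefinite on a critical subspace, then for suitable parameters the function is locally strongly convex and Newton's method converges locally Q-superlinearly. The error bound is necessary for this strong convexity. Examples show that both the SC¹ property and the strong convexity can fail for the original function.

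**Key Words:** Generalized Nash equilibrium, Nikaido-Isoda function, semismooth function, degenerate constraints, error bound, strong convexity, superlinear convergence.

## 1 Introduction

In [11], von Heusinger and Kanzow showed that the generalized Nash equilibrium problem (GNEP) has optimization reformulations that are smooth enough for Newton's method. Their analysis rests on two regularity conditions, one on the constraints and one on a generalized Hessian. This paper constructs a closely related reformulation whose Newton theory needs no constraint qualification. For monotone games, the condition on the Hessian is also replaced by an error bound that it implies.

The setting goes back to Rosen [20]. Player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ so as to minimize $\theta_\nu(x^\nu,x^{-\nu})$ subject to $(x^\nu,x^{-\nu})\in X$, where

$$X=\{x\in\mathbb R^n\mid g(x)\le 0\},\qquad g:\mathbb R^n\to\mathbb R^m,\quad m\ge1. \tag{1}$$

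Our standing hypotheses are those of [11].

**Assumption 1.1** *(a) Each $\theta_\nu$ is a $C^2$-function and is convex in $x^\nu$.*

*(b) Each $g_i$ is a convex $C^2$-function, and $X\neq\emptyset$.*

Put $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. A point $x^*\in X$ is a *normalized Nash equilibrium* if $F(x^*)^T(y-x^*)\ge0$ for all $y\in X$. Every such point solves the GNEP. A *multiplier* for $x^*$ is a vector $\lambda\ge0$ with

$$F(x^*)+\nabla g(x^*)\lambda=0,\qquad \lambda^Tg(x^*)=0. \tag{2}$$

The normalized equilibria are the zeros of a nonnegative $C^1$-function $V_{\alpha\beta}=V_\alpha-V_\beta$ introduced in [12], the counterpart for games of the D-gap function [18, 23]. By [11, Theorem 3.6], this function is SC¹ near $x^*$ if the linear independence constraint qualification (LICQ) holds. By [11, Theorem 4.4], Newton's method then converges superlinearly, provided that all elements of $\partial^2V_{\alpha\beta}(x^*)$ are nonsingular.

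Later work [13, 7] replaced LICQ by the constant rank constraint qualification (CRCQ), under which the regularized best response is piecewise smooth. CRCQ also appears in the recent treatment of $C^2$ inequality systems in [10] and in the study of the D-gap function in [21]. The latter obtains positive definite generalized Hessians when $F'(x^*)$ is positive definite. For definable data, semismoothness follows from [3], and smoothing Newton methods are available [4]. The stabilized method of [9] needs no constraint qualification and converges fast under a second-order condition. It works in the primal-dual space, however, and does not provide an objective function in $x$.

We construct an objective function $W$ in $x$ alone, which is $C^2$ outside its zero set. Let $x^*$ be a normalized equilibrium with a multiplier whose components are below a penalty parameter $R$. Under the Slater condition one may take $R=\infty$, and then this is no restriction. We prove the following.

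1. If a local error bound for $\|x-x^*\|$ holds, then $W$ is SC¹ near $x^*$. For $R=\infty$, the error bound may be replaced by CRCQ, so the hypotheses of [11] are covered (Theorem 3.8).
2. The convergence theorem of [11] holds for $W$ without LICQ (Theorem 4.1).
3. Suppose that $F'(x^*)$ is positive semidefinite on a critical subspace, as it is in every monotone game. Then $W$ is strongly convex near $x^*$ for suitable parameters if and only if the error bound holds (Theorem 4.4). No separate nonsingularity assumption remains.

Changing the function is unavoidable, since the first and third statements are false for $V_{\alpha\beta}$.

Several ingredients are borrowed. Barrier smoothing of projections is developed in [5, 4]. Determining a smoothing radius by a fixed point equation is the idea behind Lieberman's regularized distance [15]. Finite values of $R$ correspond to the elastic mode [1]. The orders of magnitude of slacks and multipliers in Lemma 3.6 are familiar from degenerate central paths [16, 22]. To our knowledge, the function $W$ and the three results are new.

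Section 2 collects the tools. Section 3 defines $W$ and proves the SC¹ property, and Section 4 treats Newton's method. Section 5 contains three examples, and Section 6 discusses limitations.

Notation: $F'(x)$ is the Jacobian of $F$, and $\nabla g(x)$ is the matrix with columns $\nabla g_i(x)$. The Jacobian of $\nabla_y\Psi$ with respect to $x$ is $\nabla^2_{yx}\Psi$. Unmarked norms are Euclidean norms or the induced matrix norms.

## 2 Preliminaries

For a locally Lipschitz map $G:\mathbb R^n\to\mathbb R^n$, Clarke's generalized Jacobian $\partial G(x)$ is the convex hull of all limits of Jacobians $G'(x^k)$ with $x^k\to x$. We write $\partial^2 f:=\partial(\nabla f)$.

**Definition 2.1** *A locally Lipschitz map $G$ is* semismooth *at $x$ if it is directionally differentiable at $x$ and*

$$G(x+d)-G(x)-Md=o(\|d\|)\qquad\text{for } d\to0,\ M\in\partial G(x+d). \tag{3}$$

*A $C^1$-function is an* SC¹-function *on an open set if its gradient is semismooth at each point of that set.*

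This agrees with the definitions in [19, 11]; see [8, Theorem 7.4.3]. We use three known facts.

- **(F1)** If all elements of $\partial G(x^*)$ are nonsingular, then $G$ has a Lipschitz local inverse [6, Theorem 7.1.1]. Moreover, the elements of $\partial G(x)$ have uniformly bounded inverses for $x$ near $x^*$ [19].
- **(F2)** The distance from a point to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the violation of the system [14].
- **(F3)** A bounded continuous semialgebraic function on $(0,1]$ has a limit at $0$ [2].

We also need a scalar smoothing function. Let $R\in(0,\infty]$. For $R=\infty$ we use the conventions $[0,R]=[0,\infty)$, $R\cdot 0=0$, $\lambda/R=1/(R-\lambda)=0$ and $(R-\hat\lambda)/(R-\lambda)=1$. For $t\ge0$ define

$$\ell(\lambda):=\log\lambda+\log(1-\lambda/R),\qquad p_t(\sigma):=\sup_{0<\lambda<R}\{\lambda\sigma+t^2\ell(\lambda)\}. \tag{4}$$

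Each $p_t$ is closed, convex and nondecreasing. We have $p_0(\sigma)=R\max\{\sigma,0\}$. The inclusion $\lambda\in\partial p_0(\sigma)$ means that $\lambda\in[0,R]$ and $(\lambda-\hat\lambda)\sigma\ge0$ for all $\hat\lambda\in[0,R]$.

Now let $t>0$. If $R<\infty$, then $p_t$ is smooth on $\mathbb R$. If $R=\infty$, it is the barrier $-t^2\log(-\sigma)$ up to a term independent of $\sigma$. Put

$$h(\lambda):=-\ell''(\lambda)=\lambda^{-2}+(R-\lambda)^{-2}.$$

The maximizer in (4) is $\lambda=p_t'(\sigma)$, and

$$\sigma=-t^2\ell'(\lambda),\qquad p_t''(\sigma)=\frac1{t^2h(\lambda)},\qquad \partial_tp_t(\sigma)=2t\,\ell(\lambda). \tag{5}$$

From $\ell'(\lambda)=1/\lambda-1/(R-\lambda)$ we obtain

$$|\ell'(\lambda)|\le\sqrt{h(\lambda)},\qquad 1/\lambda\le\sqrt{h(\lambda)}, \tag{6}$$

and, for every $\hat\lambda\in[0,R]$,

$$(\lambda-\hat\lambda)\sigma=t^2\Big(\frac{\hat\lambda}{\lambda}+\frac{R-\hat\lambda}{R-\lambda}-2\Big)\ge-2t^2 . \tag{7}$$

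## 3 An SC¹-Optimization Reformulation

Throughout, the parameters satisfy

$$R\in(0,\infty],\qquad 0<\tau\le1,\qquad 0<\alpha<\beta,\qquad \kappa\ge 8m\log(\beta/\alpha). \tag{8}$$

*The value $R=\infty$ is allowed only if the Slater condition holds*, that is, if $g(\bar y)<0$ for some $\bar y$.

For $\gamma>0$ let

$$\Psi_\gamma(x,y):=\frac1\tau\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(x^\nu+\tau(y^\nu-x^\nu),x^{-\nu})\big]-\frac\gamma2\|x-y\|^2 .$$

For $\tau=1$ this is the regularized Nikaido-Isoda function [17, 12]. Smaller values of $\tau$ are needed only in Theorem 4.4. The function $\Psi_\gamma$ is $C^2$, is strongly concave in $y$ with modulus $\gamma$, and satisfies $\nabla_x\Psi_\gamma(x,x)=-\nabla_y\Psi_\gamma(x,x)=F(x)$. Define

$$P_t(y):=\sum_{i=1}^mp_t(g_i(y)),\qquad \phi_\gamma(x,t):=\max_y\{\Psi_\gamma(x,y)-P_t(y)\},\qquad E:=\phi_\alpha-\phi_\beta. \tag{9}$$

The unique maximizer $y=y_\gamma(x,t)$ is characterized by the existence of $\lambda$ with

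$$\nabla_y\Psi_\gamma(x,y)=\nabla g(y)\lambda,\qquad \lambda_i\in\partial p_t(g_i(y))\quad(i=1,\dots,m). \tag{10}$$

We call $(y,\lambda)$ a *KKT pair* for $(x,t,\gamma)$. For $\tau=1$ and $R=\infty$, the functions $\phi_\gamma(\cdot,0)$ and $E(\cdot,0)$ are the functions $V_\gamma$ and $V_{\alpha\beta}$ of [11]. The new objective function is

$$W(x):=\kappa\,t(x)^2,\qquad\text{where } t(x)\ge0 \text{ solves } E(x,t)=\kappa t^2. \tag{11}$$

Two lemmas are needed to show that $W$ is well defined.

**Lemma 3.1** *Let $(y,\lambda)$ be a KKT pair for $(x,t,\gamma)$. Let $\hat y\in\mathbb R^n$, $\hat\lambda\in[0,R]^m$ and $q:=\nabla_y\Psi_\gamma(x,\hat y)-\nabla g(\hat y)\hat\lambda$. Then*

$$\gamma\|y-\hat y\|^2+(\lambda-\hat\lambda)^T\big(g(y)-g(\hat y)\big)\le q^T(y-\hat y). \tag{12}$$

**Proof.** Adding the gradient inequalities for the convex functions $\lambda^Tg$ and $\hat\lambda^Tg$ gives

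$$(\lambda-\hat\lambda)^T(g(y)-g(\hat y))\le(\nabla g(y)\lambda-\nabla g(\hat y)\hat\lambda)^T(y-\hat y).$$

By (10) and strong concavity, the right-hand side is at most $q^T(y-\hat y)-\gamma\|y-\hat y\|^2$. □

For $t>0$, the second part of (10) reads $g_i(y)+t^2\ell'(\lambda_i)=0$. Write $\ell_i':=\ell'(\lambda_i)$, $h_i:=h(\lambda_i)$ and

$$H:=-\nabla^2_{yy}\Psi_\gamma(x,y)+\sum_i\lambda_i\nabla^2g_i(y)\succeq\gamma I .$$

The linearization of (10) with respect to $(y,\lambda)$ is

$$\mathcal L(u,\eta):=\Big(Hu+\nabla g(y)\eta,\ \big(\nabla g_i(y)^Tu-t^2h_i\eta_i\big)_{i=1}^m\Big).$$

Put $\|(u,\eta)\|_*^2:=\gamma\|u\|^2+t^2\sum_ih_i\eta_i^2$. If $\mathcal L(u,\eta)=(q,b)$, then $\|(u,\eta)\|_*^2\le q^Tu-b^T\eta$. The Cauchy-Schwarz inequality and (6) therefore give

$$\|(u,\eta)\|_*^2\le\frac{\|q\|^2}\gamma+\sum_i\frac{b_i^2}{t^2h_i},\qquad t\Big|\sum_i\ell_i'\eta_i\Big|\le\sqrt m\,\|(u,\eta)\|_* . \tag{13}$$

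In particular, $\mathcal L$ is nonsingular, so $(y,\lambda)$ is a $C^1$-function of $(x,t)$ for $t>0$. Its derivative in a direction $(\dot x,\dot t)$ solves

$$\mathcal L(\dot y,\dot\lambda)=\big(\nabla^2_{yx}\Psi_\gamma(x,y)\dot x,\ (-2t\dot t\,\ell'_i)_{i=1}^m\big). \tag{14}$$

It follows that $\phi_\gamma$ is $C^2$ for $t>0$, with

$$\nabla_x\phi_\gamma=\nabla_x\Psi_\gamma(x,y),\qquad \partial_t\phi_\gamma=-2t\sum_i\ell(\lambda_i). \tag{15}$$

**Lemma 3.2** *The map $(x,t,\gamma)\mapsto y_\gamma(x,t)$ is locally Lipschitz on $\mathbb R^n\times[0,\infty)\times(0,\infty)$. It is Lipschitz in $t$ with constant $2\sqrt{m/\gamma}$. Moreover,*

$$E(x,t)=\frac12\int_\alpha^\beta\|x-y_\gamma(x,t)\|^2\,d\gamma . \tag{16}$$

**Proof.** For $t>0$, relations (6), (13) and (14) give

$$\|(\partial_ty,\partial_t\lambda)\|_*\le2\sqrt m. \tag{17}$$

Inserting a KKT pair for $(x,0,\gamma)$ into (12) and using (7) gives $\gamma\|y_\gamma(x,t)-y_\gamma(x,0)\|^2\le2mt^2$. This proves the statement about $t$.

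If $(\hat y,\hat\lambda)$ is a KKT pair for $(\hat x,t,\hat\gamma)$, the second term in (12) is nonnegative because $\partial p_t$ is monotone. Hence

$$\gamma\|y-\hat y\|\le\|\nabla_y\Psi_\gamma(x,\hat y)-\nabla_y\Psi_{\hat\gamma}(\hat x,\hat y)\|.$$

Together with the statement about $t$, this yields first local boundedness and then local Lipschitz continuity. Finally, $\phi_\gamma$ is convex in $\gamma$ and has the continuous subgradient $-\frac12\|x-y_\gamma(x,t)\|^2$, which gives (16). □

Let $S:=\{x\mid -F(x)\in\partial P_0(x)\}$. For $R=\infty$, this is the set of all normalized equilibria. For $R<\infty$, the set $S\cap X$ consists of the normalized equilibria that have a multiplier in $[0,R]^m$.

**Proposition 3.3** *Equation (11) has a unique solution $t(x)$, which is locally Lipschitz in $x$. Furthermore:*

*(a) $\frac49E(x,0)\le W(x)\le4E(x,0)$ for all $x$, and the zero set of $W$ is $S$.*

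*(b) $W$ has a locally Lipschitz gradient on $\mathbb R^n$ and is $C^2$ outside $S$.*

*(c) Let $x\notin S$, and evaluate all derivatives of $E$ at $(x,t)$ with $t=t(x)$. Put $\omega:=\partial_tE/(2\kappa t)$ and $Ze:=(e,\nabla t^Te)$ for $e\in\mathbb R^n$. Then $|\omega|\le\frac12$ and*

$$(1-\omega)\nabla W=\nabla_xE,\qquad (1-\omega)\nabla^2W=Z^T\nabla^2E\,Z-2\kappa\omega\,\nabla t\,\nabla t^T. \tag{18}$$

**Proof.** By Lemma 3.2 and the triangle inequality in $L^2(\alpha,\beta)$, the function $\sqrt E$ is locally Lipschitz. Its Lipschitz constant in $t$ is at most $\sqrt{2m\log(\beta/\alpha)}\le\frac12\sqrt\kappa$. Thus $t\mapsto\sqrt{E(x,t)/\kappa}$ is a contraction of $[0,\infty)$ with factor $\frac12$. This gives existence, uniqueness and local Lipschitz continuity of $t(x)$.

It also gives $|\sqrt{W(x)}-\sqrt{E(x,0)}|\le\frac12\sqrt{W(x)}$. By (16), $E(x,0)=0$ holds exactly when $y_\gamma(x,0)=x$ for all $\gamma\in[\alpha,\beta]$, that is, when $x\in S$. This proves (a).

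For $x\notin S$, the Lipschitz bound gives $|\partial_tE|\le\kappa t$, so $|\omega|\le\frac12$. By the implicit function theorem, $t(\cdot)$ is $C^2$ near $x$. Differentiate the identities $W=E(\cdot,t(\cdot))$ and $W=\kappa t^2$ twice and eliminate $\nabla^2t$. This gives (18).

Next we show that $\nabla^2E(x,t(x))$ is bounded on bounded subsets of $\mathbb R^n\setminus S$. By (15) and Lemma 3.2, $\nabla_xE$ is locally Lipschitz up to $t=0$, so only $\partial_t^2E$ needs attention. From (15),

$$\partial_t^2\phi_\gamma=\partial_t\phi_\gamma/t-2t\sum_i\ell_i'\,\partial_t\lambda_i .$$

Hence (13) and (17) give $|\partial_t^2E|\le\kappa+8m$. By (18), $\nabla^2W$ is bounded on the same sets.

Since $W=\kappa t^2$ with $t$ locally Lipschitz, $\nabla W$ exists and vanishes on $S$, and locally $\nabla W=O(t)$. A segment that misses $S$ is handled by the mean value theorem, and any other segment is split at a point of $S$. In both cases we obtain the Lipschitz estimate in (b). □

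For the local analysis, let prox be the proximal map of $P_0$, and let

$$r(x):=x-\operatorname{prox}(x-F(x)).$$

For $R=\infty$, prox is the projection onto $X$ and $r$ is the usual natural residual.

**Definition 3.4** *Let $x^*$ be a normalized Nash equilibrium.*

*(a) $x^*$ is* admissible *if it has a multiplier with all components less than $R$.*

*(b) The* error bound *holds at $x^*$ if $\|x-x^*\|=O(\|r(x)\|)$ as $x\to x^*$.*

*(c)* CRCQ *holds at $x^*$ if, for each set of constraints active at $x^*$, the rank of their gradients is constant near $x^*$.*

For $R=\infty$, every normalized equilibrium is admissible. At an admissible point, the error bound makes $x^*$ an isolated point of $S$. It holds, for instance, if $F'(x^*)$ is positive definite, since monotonicity of $\partial P_0$ gives $(F(x)-F(x^*))^T(x-x^*)\le C\|r(x)\|\,\|x-x^*\|$ near $x^*$.

From now on, $x^*$ is admissible. Let $\Lambda$ be the set of its multipliers in $[0,R]^m$. We split the constraints into three sets:

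- $I_+$ contains the indices $i$ with $\lambda_i>0$ for some $\lambda\in\Lambda$;
- $I_0$ contains the other active indices;
- $I_<$ contains the inactive indices.

By averaging, we fix $\lambda^*\in\Lambda$ with $0<\lambda_i^*<R$ for all $i\in I_+$. Put

$$a_i:=\nabla g_i(x^*),\qquad B_i:=\nabla^2g_i(x^*),\qquad J:=F'(x^*),\qquad G_\gamma:=\tau D+\gamma I,$$

where $D\succeq0$ is the block diagonal matrix with blocks $\nabla^2_{x^\nu x^\nu}\theta_\nu(x^*)$. We always write

$$d:=x-x^*,\qquad v:=y-x^*,\qquad s:=\|d\|+t.$$

The second-order Taylor polynomial of $\Psi_\gamma$ at $(x^*,x^*)$ is

$$(F(x^*)+Jd)^T(d-v)-\tfrac12(d-v)^TG_\gamma(d-v). \tag{19}$$

By (F2), every $\lambda\in[0,R]^m$ satisfies

$$\operatorname{dist}(\lambda,\Lambda)\le C\Big(\|F(x^*)+\nabla g(x^*)\lambda\|+\sum_{i\in I_<}\lambda_i\Big). \tag{20}$$

**Lemma 3.5** *(a) The set $\Lambda$ is compact. As $s\to0$, the KKT pairs for $(x,t,\gamma)$ satisfy, locally uniformly in $\gamma$,*

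$$v=O(s),\qquad \operatorname{dist}(\lambda,\Lambda)=O(s),\qquad \lambda_i=O(s^2)\quad(i\in I_<).$$

*If $t>0$ and $s=O(t)$, then also $h_i=O(1)$ for $i\in I_+$.*

*(b) With $L_\gamma:=\|D\|+1+\gamma$, all $x$ near $x^*$ satisfy*

$$\|r(x)\|\le(2+L_\gamma)\,\|x-y_\gamma(x,0)\|. \tag{21}$$

*The error bound holds if and only if $\|d\|=O(t(x))$.*

**Proof.** (a) Lemma 3.2 gives $v=O(s)$. Apply (12) with $(\hat y,\hat\lambda)=(x^*,\lambda^*)$, for which $q=O(s)$:

$$(\lambda-\lambda^*)^Tg(y)+\sum_i\lambda_i|g_i(x^*)|\le O(s^2).$$

The first term is at least $-2mt^2$, so $\lambda_i=O(s^2)$ on $I_<$. If $t>0$ and $s=O(t)$, then (7) shows that $\lambda_i^*/\lambda_i$ and $(R-\lambda^*_i)/(R-\lambda_i)$ are bounded. Hence $h_i=O(1)$ on $I_+$.

The vectors $\lambda$ are bounded. This is clear for $R<\infty$. For $R=\infty$, a Slater point $\bar y$ gives

$$\lambda^Tg(\bar y)\ge-mt^2+\nabla_y\Psi_\gamma(x,y)^T(\bar y-y),$$

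which bounds $\lambda$. The case $s=0$ shows that $\Lambda$ is compact. Now (10) yields $F(x^*)+\nabla g(x^*)\lambda=O(s)$, and (20) applies.

(b) Let $y:=y_\gamma(x,0)$ and $z:=x-r(x)$. For $x,y'$ near $x^*$ we have $\|\nabla_y\Psi_\gamma(x,y')+F(x)\|\le L_\gamma\|x-y'\|$. Since $y=\operatorname{prox}(y+\nabla_y\Psi_\gamma(x,y))$ and prox is nonexpansive, $\|y-z\|\le(1+L_\gamma)\|x-y\|$. This proves (21).

Conversely, $r(x)-F(x)\in\partial P_0(z)$, and $y$ minimizes the strongly convex function $P_0-\Psi_\gamma(x,\cdot)$. Hence $\gamma\|y-z\|\le(1+L_\gamma)\|r(x)\|$. By (16) and Proposition 3.3 (a), $\|r(x)\|$ and $t(x)$ are therefore bounded by constant multiples of each other near $x^*$. □

The key step is to show that the solution of the subproblem asymptotically satisfies Euler's identity for homogeneous maps, jointly in $(d,t)$.

**Lemma 3.6** *Let $s\to0$ with $t>0$, and let $(\dot y,\dot\lambda)$ be the derivative of the KKT pair at $(x,t)$ in the direction $(d,t)$. Assume that (i) $s=O(t)$, or that (ii) $R=\infty$ and CRCQ holds at $x^*$. Then, uniformly for $\gamma\in[\alpha,\beta]$,*

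$$\dot y=v+o(s),\qquad t\sum_i\ell_i'\dot\lambda_i=\big(|I_0|+2|I_<|\big)\,t+o(s). \tag{22}$$

*In case (i), the remainders are $O(s^2)$ if all $\nabla^2\theta_\nu$ and $\nabla^2g_i$ are Lipschitz near $x^*$.*

**Proof.** By (5) and (14), $\mathcal L(\dot y,\dot\lambda)=(\nabla^2_{yx}\Psi_\gamma\, d,\ 2g(y))$. We construct an approximate solution $(u,\eta)$ of this system. Its residuals are

$$q:=Hu+\nabla g(y)\eta-\nabla^2_{yx}\Psi_\gamma\,d,\qquad b_i:=\nabla g_i(y)^Tu-t^2h_i\eta_i-2g_i(y).$$

By (6) and (13), it suffices to verify (22) for $(u,\eta)$ in place of $(\dot y,\dot\lambda)$, together with

$$q=o(s),\qquad \lambda_i|b_i|/t=o(s)\quad(i=1,\dots,m). \tag{23}$$

Whenever $\hat\lambda\in\Lambda$ and $\lambda-\hat\lambda\to0$, subtracting $\nabla_y\Psi_\gamma(x^*,x^*)=\nabla g(x^*)\hat\lambda$ from (10) and expanding gives

$$Hv+\nabla g(y)(\lambda-\hat\lambda)=\nabla^2_{yx}\Psi_\gamma\,d+o(s). \tag{24}$$

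*Case (i).* Let $\hat\lambda$ be the point of $\Lambda$ nearest to $\lambda$. Then $\lambda-\hat\lambda=O(s)$, and $\hat\lambda_i=0$ outside $I_+$.

For $i\in I_+$, Lemma 3.5, (5) and (6) give $g_i(y)=O(s^2)$, and hence $a_i^Tv=O(s^2)$. Let $w$ be the orthogonal projection of $v$ onto $\operatorname{span}\{a_i\mid i\in I_+\}$. Then $w=O(s^2)$, and $a_i^Tw=a_i^Tv$ for $i\in I_+$. Set

$$u:=v+w,\qquad \eta_i:=\lambda_i-\hat\lambda_i\quad(i\in I_+\cup I_0),\qquad \eta_i:=2\lambda_i\quad(i\in I_<).$$

Then $q=o(s)$ by (24). For $i\notin I_+$ we have $\lambda_i=O(s)$, so

$$\lambda_i\ell_i'=1+O(s),\qquad t^2h_i\lambda_i=t^2\big(\ell_i'+O(1)\big)=-g_i(y)+O(s^2).$$

We estimate $b_i$ for the three types of indices.

- For $i\in I_+$, the trapezoidal rule gives $(\nabla g_i(y)+a_i)^Tv=2g_i(y)+o(s^2)$. Also, $\nabla g_i(y)^Tw=a_i^Tv+O(s^3)$ and $t^2h_i\eta_i=O(s^3)$. Thus $b_i=o(s^2)$, while $\lambda_i=O(1)$.
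- For $i\in I_0$, we have $\nabla g_i(y)^Tu=g_i(y)+O(s^2)$. Thus $b_i=O(s^2)$, while $\lambda_i=O(s)$.
- For $i\in I_<$, we have $b_i=O(s)$, while $\lambda_i=O(s^2)$.

Since $s=O(t)$, this proves (23). Moreover, $\sum_i\ell_i'\eta_i=|I_0|+2|I_<|+O(s)$, so $(u,\eta)$ satisfies (22). For Lipschitz Hessians, the remainder in (24) is $O(s^2)$ and that of the trapezoidal rule is $O(s^3)$. This gives the last assertion.

*Case (ii).* It suffices to prove (22) along some subsequence of each sequence of triples $(x,t,\gamma)$. In view of case (i) and Lemma 3.5, we may assume that $t=o(s)$ and $\lambda\to\hat\lambda\in\Lambda$. Here $\ell_i'=\sqrt{h_i}=1/\lambda_i$ and $\lambda_i|g_i(y)|=t^2$. Set $\eta:=\lambda-\hat\lambda$. Each quotient $\eta_i/\lambda_i$ is bounded, since it equals $1$ if $\hat\lambda_i=0$ and tends to $0$ otherwise.

Run through the active indices in order of increasing $|g_i(y)|$. Select $i$ if $a_i$ is not in the span of the vectors selected before. The selected vectors are linearly independent, only finitely many selections are possible, and $\nabla g_i(y)^Tv=g_i(y)+O(s^2)$ for active $i$. Hence there is $u=v+O(s^2)$ with $\nabla g_i(y)^Tu=g_i(y)$ for all selected $i$.

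By CRCQ, each unselected active gradient $\nabla g_j(y)$ is a combination, with bounded coefficients, of the gradients $\nabla g_i(y)$ selected before $j$. The ordering then gives $\nabla g_j(y)^Tu=O(|g_j(y)|)$. This estimate is trivial for inactive indices.

Consequently, $\lambda_i|b_i|/t=O(t)=o(s)$ for all $i$, and $q=o(s)$ by (24). Finally, $(u,\eta)$ satisfies (22), because $t\sum_i\ell_i'\eta_i$ and $t$ are both $o(s)$. □

**Lemma 3.7** *The gradient $\nabla W$ is directionally differentiable at every admissible $x^*$.*

**Proof.** Replace all $\theta_\nu$ and $g_i$ by their second-order Taylor polynomials at $x^*$, and mark the resulting objects by a tilde. The new game satisfies Assumption 1.1, and $x^*$ is admissible for it. It also inherits the Slater condition, as one sees by moving a short distance from $x^*$ towards a Slater point.

Fix $e\in\mathbb R^n$, $\sigma\ge0$ and $\gamma$. Consider the KKT pairs of both games for $(x^*+\rho e,\rho\sigma,\gamma)$ as $\rho\downarrow0$. By (5) and (10), $\tilde y$ is a semialgebraic function of $\rho$. Hence $(\tilde y-x^*)/\rho$ converges, by Lemma 3.2 and (F3).

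Apply (12) with $(\hat y,\hat\lambda)=(\tilde y,\tilde\lambda)$. The multipliers are bounded, so $q=o(\rho)$. Moreover, $g(\tilde y)-\tilde g(\tilde y)=o(\rho^2)$, and monotonicity of $\partial p_t$ gives $(\lambda-\tilde\lambda)^T(g(y)-\tilde g(\tilde y))\ge0$. Therefore $y-\tilde y=o(\rho)$.

By (16) and dominated convergence, $E(x^*+\rho e,\rho\sigma)/\rho^2$ has a limit. The maps

$$\sigma\mapsto\rho^{-1}\sqrt{E(x^*+\rho e,\rho\sigma)/\kappa}$$

are contractions with factor $\frac12$ and converge pointwise. Thus their fixed points $t(x^*+\rho e)/\rho$ converge, and so do the functions $e\mapsto W(x^*+\rho e)/\rho^2$.

The gradients $\nabla W(x^*+\rho e)/\rho$ of these functions vanish at $e=0$ and are uniformly Lipschitz on bounded sets. By the Arzelà-Ascoli theorem, they are relatively compact for locally uniform convergence. Every cluster point is the gradient of the limit function, so the gradients converge. □

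We can now prove the first main result.

**Theorem 3.8** *Let $x^*$ be an admissible normalized Nash equilibrium. Assume that*

*(a) the error bound holds at $x^*$, or*

*(b) $R=\infty$ and CRCQ holds at $x^*$.*

*Then $W$ is an SC¹-function in a neighbourhood of $x^*$. In particular,*

$$\nabla^2W(x)\,d-\nabla W(x)=o(\|d\|)\qquad(x\to x^*,\ x\notin S). \tag{25}$$

*In case (a), the remainder is $O(\|d\|^2)$ if all $\nabla^2\theta_\nu$ and $\nabla^2g_i$ are Lipschitz near $x^*$.*

**Proof.** Let $x\notin S$, $t:=t(x)$ and $\zeta:=(d,t)$. Then $s=O(\|d\|)$. Lemma 3.6 applies, in case (a) because of Lemma 3.5 (b).

Differentiate (15) in the direction $\zeta$ and use (22). The derivatives of $\nabla_x\phi_\gamma$ and $\partial_t\phi_\gamma$ are

$$\nabla_x\phi_\gamma-F(x^*)+o(s)\qquad\text{and}\qquad \partial_t\phi_\gamma-2\big(|I_0|+2|I_<|\big)t+o(s).$$

The terms that do not depend on $\gamma$ cancel in $E$, so

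$$\nabla^2E\,\zeta=\nabla E+o(s).$$

Similarly, (16), (22) and the Cauchy-Schwarz inequality give

$$\nabla E^T\zeta=\int_\alpha^\beta(x-y_\gamma)^T(d-\dot y_\gamma)\,d\gamma=2E+\sqrt E\;o(s).$$

The first formula in (18) implies $2\kappa t(1-\omega)(\nabla t^Td-t)=\nabla E^T\zeta-2E$. Since $E=\kappa t^2$, we obtain

$$\nabla t^Td=t+o(s). \tag{26}$$

Thus $Zd=\zeta+o(s)$. As $\nabla^2E$ and $\nabla t$ are bounded, (18) yields

$$(1-\omega)\nabla^2W\,d=Z^T\nabla E-\partial_tE\,\nabla t+o(s)=\nabla_xE+o(s)=(1-\omega)\nabla W+o(s).$$

This is (25). In case (a) with Lipschitz Hessians, each $o(s)$ above is $O(s^2)$.

Given $\varepsilon>0$, choose an open ball $U$ around $x^*$ such that the left-hand side of (25) has norm at most $\varepsilon\|d\|$ on $U\setminus S$. Suppose that $\nabla W$ has a derivative $M$ at some $x\in U\cap S$. If $x+\rho d\in S$ for a sequence $\rho\downarrow0$, then $Md=0$. Otherwise, for all small $\rho>0$,

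$$\|\nabla^2W(x+\rho d)d\|\le\varepsilon\|d\|+\|\nabla W(x+\rho d)\|.$$

Integrating over $(0,\rho)$, dividing by $\rho$ and letting $\rho\downarrow0$ gives $\|Md\|\le\varepsilon\|d\|$. Passing to limits and convex combinations, we get

$$\|Md-\nabla W(x)\|\le\varepsilon\|d\|\qquad\text{for all } x\in U,\ M\in\partial^2W(x).$$

Together with Lemma 3.7, this shows that $\nabla W$ is semismooth at $x^*$.

Outside $S$, the function $W$ is $C^2$. In case (a), no other point of $S$ lies near $x^*$. In case (b), all nearby points of $S$ are admissible and satisfy CRCQ, so the same argument applies to them. □

LICQ implies both the Slater condition and CRCQ. Hence case (b), together with Proposition 3.3 (b), covers the hypotheses of [11, Theorem 3.6].

## 4 Newton-type Methods

Since $W$ is $C^2$ wherever it is positive, we can use the classical iteration

$$x^{k+1}:=x^k-\nabla^2W(x^k)^{-1}\nabla W(x^k), \tag{27}$$

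which stops if $W(x^k)=0$. The derivatives are given by (14), (15) and (18).

**Theorem 4.1** *Let $x^*$ be an admissible normalized Nash equilibrium at which all elements of $\partial^2W(x^*)$ are nonsingular. Then the error bound holds, and (27) converges locally Q-superlinearly to $x^*$. The rate is Q-quadratic if all $\nabla^2\theta_\nu$ and $\nabla^2g_i$ are Lipschitz near $x^*$.*

**Proof.** By (F1), $\|d\|=O(\|\nabla W(x)\|)=O(t(x))$. So the error bound holds by Lemma 3.5 (b). We have

$$x^{k+1}-x^*=\nabla^2W(x^k)^{-1}\big[\nabla^2W(x^k)(x^k-x^*)-\nabla W(x^k)\big].$$

The assertions follow from (F1) and Theorem 3.8. □

The same argument shows that the nonsingularity assumption of [11, Theorem 4.4] implies the error bound with $R=\infty$. For $V_{\alpha\beta}$, the converse fails even in monotone games (Example 5.2). We now show that, in such games, it holds for $W$ with suitable parameters.

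Define the *critical subspace* $T$ and a positive semidefinite matrix $\bar Q$ by

$$T:=\{e\mid a_i^Te=0\ \ \forall i\in I_+\},\qquad \bar Q:=\sum_{i\in I_+}B_i+\sum_{i\in I_+\cup I_0}a_ia_i^T .$$

Let $\Pi$ be the orthogonal projector onto $T$.

**Lemma 4.2** *If the error bound holds, then $e^T\bar Qe+\|\Pi Je\|^2>0$ for all $e\ne0$.*

**Proof.** Suppose that the expression vanishes for some $e\neq0$. Then $a_i^Te=0$ for all active $i$, and $B_ie=0$ for $i\in I_+$. Moreover, $Je+\nabla g(x^*)\xi=0$ for some $\xi$ supported on $I_+$.

For small $\rho>0$ put $x:=x^*+\rho e$ and $\hat\lambda:=\lambda^*+\rho\xi\in[0,R]^m$. Let $(y,\lambda)$ be a KKT pair for $(x,0,1)$, and apply (12) with $\hat y=x$. Here $q=-F(x)-\nabla g(x)\hat\lambda=o(\rho)$, $y-x=O(\rho)$ and $(\lambda-\hat\lambda)^Tg(y)\ge0$. Hence

$$\|y-x\|^2\le o(\rho^2)+\sum_i(\lambda_i-\hat\lambda_i)g_i(x).$$

For $i\in I_+$ we have $g_i(x)=o(\rho^2)$. For $i\in I_0$ we have $g_i(x)=O(\rho^2)$ and $\lambda_i-\hat\lambda_i=O(\rho)$. The terms with $i\in I_<$ are nonpositive. Thus $y-x=o(\rho)$, and (21) gives $r(x)=o(\rho)$. This contradicts the error bound. □

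In the rest of this section, $c$ and $C$ denote positive constants that depend on the game, on $x^*$ and on $R$, but *not* on $\tau,\alpha,\beta,\kappa$. Neighbourhoods of $x^*$ and the symbols $o$ and $O$ may depend on all parameters. For $x\notin S$ and $t=t(x)$, let

$$Q_\gamma:=\nabla^2P_t(y_\gamma)=\sum_i\lambda_i\nabla^2g_i(y_\gamma)+\sum_i\frac{\nabla g_i(y_\gamma)\nabla g_i(y_\gamma)^T}{t^2h_i},$$

where $(y_\gamma,\lambda)$ is the KKT pair for $(x,t,\gamma)$. Write $v_\gamma:=y_\gamma-x^*$.

**Lemma 4.3** *Let the error bound hold, and let $\alpha\le1$ and $\beta\ge2$. Then, as $x\to x^*$ with $x\ne x^*$,*

$$u^TQ_\alpha u\le C\kappa\|u\|^2\qquad(u\in T), \tag{28}$$

$$u^TQ_\beta u\ge\frac c\kappa\,u^T\bar Qu+\beta\|u-\Pi u\|^2-o(1)\|u\|^2\qquad(u\in\mathbb R^n). \tag{29}$$

**Proof.** We have $s=O(t)$ and $W=\kappa t^2\ge t^2$, because $\kappa\ge8\log2$. For $\gamma\in[1,2]$, the error bound, (21) and Lemma 3.2 give $\|d\|\le C(\|x-y_\gamma\|+t)$. Squaring and integrating over $[1,2]$ yields $\|d\|^2\le CW$.

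The function $f:=P_t-\Psi_\alpha(x,\cdot)$ is minimized by $y_\alpha$, and

$$W=f(y_\beta)-f(y_\alpha)+\tfrac{\beta-\alpha}2\|x-y_\beta\|^2 .$$

Since $\beta-\alpha\ge1$, it follows that

$$\|d\|^2+\|v_\beta\|^2\le CW,\qquad f(y_\beta)-\min f\le W. \tag{30}$$

*Proof of (28).* Let $\lambda$ belong to $y_\alpha$, and put $M:=G_\alpha+\sum_i\lambda_iB_i$. By Lemma 3.5, $\|\lambda\|\le C$ and $\|M\|\le C$ near $x^*$.

The function $K:=\lambda^Tg-\Psi_\alpha(x,\cdot)$ is stationary at $y_\alpha$. Convexity of $p_t$ and Taylor's formula give

$$W\ge f(y_\beta)-f(y_\alpha)\ge K(y_\beta)-K(y_\alpha)=\tfrac12(v_\beta-v_\alpha)^TM(v_\beta-v_\alpha)+o(W).$$

With (30), this implies $v_\alpha^TMv_\alpha\le CW$. Since $0\preceq\lambda_iB_i\preceq M$, both $\|Mv_\alpha\|$ and $\|\lambda_iB_iv_\alpha\|$ are at most $C\sqrt W$.

Expanding (10) by means of (19) gives

$$F(x^*)+\nabla g(x^*)\lambda=(G_\alpha-J)d-Mv_\alpha+o(s).$$

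So (20) yields $\lambda_i\le C\sqrt W$ for $i\notin I_+$. For $i\in I_+$ and a unit vector $u\in T$, we have

$$\lambda_i\nabla g_i(y_\alpha)^Tu=\lambda_iu^TB_iv_\alpha+o(s).$$

Thus $|\lambda_i\nabla g_i(y_\alpha)^Tu|\le C\sqrt W$ for every $i$. As $1/h_i\le\lambda_i^2$, we conclude that $u^TQ_\alpha u\le C+CW/t^2\le C\kappa$.

*Proof of (29).* Now let $\lambda$ belong to $y_\beta$. Put

$$\sigma_i:=g_i(y_\beta),\qquad \bar\lambda_i:=p_t'(\sigma_i/2),\qquad z:=\tfrac12(x^*+y_\beta).$$

Since $g_i(z)\le\sigma_i/2$ and $p_t$ is convex and nondecreasing,

$$P_t(y_\beta)-P_t(z)\ge\sum_i\bar\lambda_i\sigma_i/2 .$$

By (19), (30), (2) and convexity of the $g_i$,

$$\Psi_\alpha(x,z)-\Psi_\alpha(x,y_\beta)\ge\tfrac12F(x^*)^Tv_\beta-CW\ge-\sum_i\lambda_i^*\sigma_i/2-CW.$$

The two left-hand sides add up to $f(y_\beta)-f(z)\le W$. Hence $\sum_i(\bar\lambda_i-\lambda_i^*)\sigma_i/2\le CW$, and (7) gives $1/\bar\lambda_i\le C\kappa$ for $i\in I_+$. For these indices, (5) yields $\ell'(\lambda_i)=2\ell'(\bar\lambda_i)\le C\kappa$. Thus either $\lambda_i\ge R/2$ or $1/\lambda_i\le C\kappa+2/R$. In both cases,

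$$\lambda_i\ge c/\kappa\qquad(i\in I_+).$$

It remains to bound the weights $1/(t^2h_i)$. For $i\in I_+$ they tend to infinity, by Lemma 3.5. For $i\in I_0$ we have $\lambda_i\to0$, so eventually $h_i\le2(\ell_i')^2$. Then (5) and (30) give

$$\frac1{t^2h_i}\ge\frac{t^2}{2\sigma_i^2}\ge\frac c\kappa .$$

Note also that $\|u-\Pi u\|^2\le C\sum_{i\in I_+}(a_i^Tu)^2$. In $Q_\beta$, lower the weights to $c/\kappa+C\beta$ on $I_+$ and to $c/\kappa$ on $I_0$. Lower the coefficients $\lambda_i$ to $c/\kappa$ on $I_+$, and drop all other terms. Since $y_\beta\to x^*$, this gives (29). □

The second main result removes the nonsingularity assumption.

**Theorem 4.4** *Let $x^*$ be an admissible normalized Nash equilibrium with $e^TF'(x^*)e\ge0$ for all $e\in T$. For fixed $R$, the following statements are equivalent.*

*(a) The error bound holds at $x^*$.*

*(b) There is $\delta_0>0$ such that $W$ is strongly convex near $x^*$ whenever the parameters (8) satisfy*

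$$\alpha\le1,\qquad\beta\ge2,\qquad\kappa\,(\tau+\alpha+1/\beta)\le\delta_0. \tag{31}$$

*(c) For some choice of the parameters, all elements of $\partial^2W(x^*)$ are nonsingular.*

*If these statements and (31) hold, then $W$ is SC¹ near $x^*$ and (27) converges locally at the rates given in Theorem 4.1.*

Conditions (8) and (31) are compatible because the lower bound on $\kappa$ is only logarithmic. For example, one can take $\tau=\alpha=1/\beta$ and $\kappa=16m\log\beta$ with $\beta$ sufficiently large.

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Theorem 4.1. The last sentence follows from Theorems 3.8 and 4.1. It remains to show that (a) implies (b).

*Step 1: $\nabla^2_{xx}E$ is positive definite.* Differentiating (15) gives

$$\nabla^2_{xx}\phi_\gamma=\nabla^2_{xx}\Psi_\gamma+\nabla^2_{xy}\Psi_\gamma\,(Q_\gamma-\nabla^2_{yy}\Psi_\gamma)^{-1}\,\nabla^2_{yx}\Psi_\gamma .$$

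The inverse has norm at most $1/\gamma$. Replacing $\nabla^2\Psi_\gamma$ by its value at $(x^*,x^*)$ therefore changes this matrix by $o(1)$. By (19), for unit vectors $e$,

$$e^T\nabla^2_{xx}\phi_\gamma\,e=\max_u\big\{2(Je)^T(e-u)-(e-u)^TG_\gamma(e-u)-u^TQ_\gamma u\big\}+o(1), \tag{32}$$

and the maximizer is $O(1)$.

With $c$ and $C$ from Lemma 4.3, put

$$\delta:=\frac1\kappa\min\Big\{c,\ \frac1C,\ \frac1{2\|\bar Q\|+1}\Big\}.$$

For $\gamma=\alpha$, insert $u=-\delta\,\Pi Je$ into (32). By (28), $u^TQ_\alpha u\le\delta\|\Pi Je\|^2$, and hence

$$e^T\nabla^2_{xx}\phi_\alpha\,e\ge2e^TJe+\delta\|\Pi Je\|^2-C(\tau+\alpha)-o(1).$$

For $\gamma=\beta$, let $u$ be the maximizer, and put $w:=e-u$ and $e_\perp:=e-\Pi e$. Since $\delta\|\bar Q\|\le\beta/4$,

$$\delta\,u^T\bar Qu\ge\tfrac\delta2e^T\bar Qe-\tfrac\beta4\|w\|^2,\qquad \beta\|u-\Pi u\|^2\ge\tfrac\beta8\|e_\perp\|^2-\tfrac\beta4\|w\|^2 .$$

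Using (29), $G_\beta\succeq\beta I$ and $2(Je)^Tw-\frac\beta2\|w\|^2\le2\|J\|^2/\beta$, we obtain

$$e^T\nabla^2_{xx}\phi_\beta\,e\le\frac{2\|J\|^2}\beta-\frac\delta2e^T\bar Qe-\frac\beta8\|e_\perp\|^2+o(1).$$

Semidefiniteness of $J$ on $T$ gives $e^TJe\ge-2\|J\|\,\|e_\perp\|$. Therefore $2e^TJe+\frac\beta8\|e_\perp\|^2\ge-32\|J\|^2/\beta$. Subtracting the two estimates yields

$$e^T\nabla^2_{xx}E\,e\ge\frac\delta2\big(e^T\bar Qe+\|\Pi Je\|^2\big)-C\Big(\tau+\alpha+\frac1\beta\Big)-o(1).$$

By Lemma 4.2, the first term is at least $c/\kappa$ on the unit sphere. If $\delta_0$ is small enough, then $\nabla^2_{xx}E(x,t(x))$ is uniformly positive definite for $x\ne x^*$ near $x^*$.

*Step 2: transfer to $W$.* Fix such parameters, and let $\bar d:=d/\|d\|$. By (26) and $s=O(t)$, we have $\nabla t^T\bar d\neq0$ near $x^*$. So every vector can be written as $e=\xi\bar d+e'$ with $\nabla t^Te'=0$.

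From (25), (26) and $\nabla W=2\kappa t\nabla t$ we get

$$\bar d^T\nabla^2W\,\bar d=\frac{2W}{\|d\|^2}+o(1),\qquad e'^T\nabla^2W\,\bar d=o(1)\|e'\|.$$

By (18),

$$e'^T\nabla^2W\,e'=(1-\omega)^{-1}e'^T\nabla^2_{xx}E\,e'\ge\tfrac23\,e'^T\nabla^2_{xx}E\,e' .$$

The quotient $W/\|d\|^2$ is bounded away from zero. Hence there is $\mu>0$ such that

$$e^T\nabla^2W(x)\,e\ge\mu(\xi^2+\|e'\|^2)\ge\tfrac\mu2\|e\|^2$$

for all $x\ne x^*$ in a ball around $x^*$. Since $\nabla W$ is continuous, $W$ is strongly convex on this ball. □

## 5 Examples

The first two examples show that Theorems 3.8 and 4.4 fail for $V_{\alpha\beta}$. The third shows that the alternatives (a) and (b) in Theorem 3.8 cannot both be dropped. Throughout, $R=\infty$, the numbers $0<\alpha<\beta$ are arbitrary, and $y_\gamma(x):=y_\gamma(x,0)$ with $\tau=1$.

**Example 5.1** Let $\psi(\sigma):=\varepsilon e^{-1/\sigma^2}\sin(1/\sigma)$ and $\psi(0):=0$, with $\varepsilon>0$ so small that $|\psi''|\le1$. Consider two players with

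$$\theta_1=0,\qquad\theta_2=x_2,\qquad g_1=x_1^2-x_2,\qquad g_2=x_1^2+\psi(x_1)-x_2 .$$

The data are $C^\infty$, the Slater condition holds, and $x^*=0$. The set $X$ is the epigraph of $\varphi(\sigma)=\sigma^2+\max\{\psi(\sigma),0\}$, which has kinks at $\sigma_k=1/(k\pi)$.

The point $y=y_\gamma(x)$ is the projection of $x-(0,1/\gamma)$ onto $X$. For $x$ near $0$, its components satisfy $y_2=\varphi(y_1)$ and $x_1-y_1\in(y_2-x_2+1/\gamma)\,\partial\varphi(y_1)$. Therefore

$$y_\gamma(x)=\Big(\frac\gamma{\gamma+2}x_1,\ 0\Big)+o(\|x\|).$$

The case $\gamma=1$ shows that the error bound holds. Since $J=0$, Theorems 3.8 and 4.4 apply to $W$.

On the other hand, $y_\beta$ is constant near each point $(\sigma_k+(\sigma_k^2+1/\beta)\xi,\,0)$ with $\xi\in\operatorname{int}\partial\varphi(\sigma_k)$. By Rademacher's theorem, there are nonzero points $x\to0$ with $x_2=o(x_1)$ at which $y_\beta'(x)=0$ and $y_\alpha'(x)$ exists. Monotonicity of the projection gives $x^Ty_\alpha'(x)x\ge0$. Since $\nabla V_{\alpha\beta}=\beta(x-y_\beta)-\alpha(x-y_\alpha)$, these points satisfy

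$$x^T\big(\nabla^2V_{\alpha\beta}(x)x-\nabla V_{\alpha\beta}(x)\big)\ge\Big(\frac{\beta^2}{\beta+2}-\frac{\alpha^2}{\alpha+2}+o(1)\Big)\|x\|^2 .$$

The constant is positive, so $\nabla V_{\alpha\beta}$ is not semismooth at $x^*$.

**Example 5.2** Let $\theta_1=\theta_2=\frac12(x_1+x_2)^2$ and $g(x)=-x$. The game is monotone, and LICQ holds at $x^*=0$. The residual $r$ is positively homogeneous and vanishes only at $0$, so the error bound holds. Hence Theorem 4.4 applies.

Put $b:=x_1+x_2$. The function $V_\gamma$ is a sum of two terms, the $i$th being

$$\frac{b^2}{2(1+\gamma)}\ \text{ if }(1+\gamma)x_i\ge b,\qquad bx_i-\frac{1+\gamma}2x_i^2\ \text{ otherwise.}$$

By homogeneity, every Hessian of $V_{\alpha\beta}$ belongs to $\partial^2V_{\alpha\beta}(0)$. The Hessian at $(1,-1)$ is positive definite.

Let $e:=(1,-1)$. Off the switching lines, $e^T\nabla^2V_\gamma\,e=-(1+\gamma)n_\gamma$, where $n_\gamma$ counts the indices in the second case. There are three possibilities.

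- If $\beta<1$, then $n_\alpha=n_\beta=0$ near $(-1,-1)$.
- If $\beta=1$, then $n_\alpha=2$ and $n_\beta=1$ near $(1,1)$.
- If $\beta>1$, then $n_\beta=0$ near $(1,1)$.

In each case some Hessian satisfies $e^T\nabla^2V_{\alpha\beta}\,e\le0$. The convex set $\partial^2V_{\alpha\beta}(0)$ therefore contains a singular matrix. Thus the hypothesis of [11, Theorem 4.4] fails for every choice of $\alpha$ and $\beta$.

**Example 5.3** Keep the constraints of Example 5.1, add a third player, and let

$$\theta_1=-x_1\big(2x_3+\tfrac12\psi'(x_3)\big),\qquad\theta_2=x_2,\qquad\theta_3=\tfrac12(x_3-x_1)^2 .$$

The origin and the points $z^k:=(\sigma_k,\sigma_k^2,\sigma_k)$ are normalized equilibria. The vector $-(F_1,F_2)(z^k)$ lies in the interior of the normal cone to the epigraph of $\varphi$ at its $k$th kink. For $x$ near $z^k$ and $\gamma\in[\alpha,\beta]$, the first component of $y_\gamma(x)$ is therefore $\sigma_k$. By (16),

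$$V_{\alpha\beta}(x)\ge\tfrac{\beta-\alpha}2(x_1-\sigma_k)^2 .$$

Suppose that, near $0$, an SC¹-function $U$ lies between two positive multiples of $V_{\alpha\beta}$. Then $U$ and $\nabla U$ vanish at $0$ and at $z^k$ for large $k$. By [19, Lemma 2.2], the directional derivative of $\nabla U$ at $z^k$ in the direction $z^k$ equals $M_kz^k$ for some $M_k\in\partial^2U(z^k)$. Hence

$$(z^k)^TM_kz^k=\lim_{\rho\downarrow0}\frac{2U(z^k+\rho z^k)}{\rho^2}\ge c\|z^k\|^2,$$

with $c>0$ independent of $k$. This contradicts (3) at $0$. So the Slater condition alone does not guarantee that any function comparable to $V_{\alpha\beta}$ is SC¹.

## 6 Final Remarks and Discussion

Coupling the barrier weight to the function value makes the smoothing act on the same scale as the distance to the solution. At an admissible equilibrium that satisfies the error bound, this gives the SC¹ property without a constraint qualification. If the Jacobian is also positive semidefinite on the critical subspace, it gives local strong convexity for suitable parameters.

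The results have the following limitations.

- Evaluating $W$ requires solving the scalar equation (11). Fixed point iteration converges with factor $\frac12$, but each step involves two strongly concave subproblems. We have assumed exact evaluation and report no numerical experiments.
- The threshold $\delta_0$, like a suitable finite value of $R$, depends on the problem.
- For finite $R$, the function $W$ may have zeros outside $X$. They disappear if one adds $\sum_i\max\{g_i(x),0\}^3$. This term is $C^2$ with Hessian $O(\|x-x^*\|)$, so the local conclusions are unchanged.
- If $F'(x^*)$ is not positive semidefinite on $T$, then Theorem 4.1 still needs a nonsingularity assumption. We have not compared that assumption with the corresponding one for $V_{\alpha\beta}$.
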